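\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem,parskip,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand\St{\mathcal{S}}
\newcommand\A{\mathcal{A}}
\newcommand\M{\mathcal{M}}
\newcommand\E{\mathbb{E}}
\newcommand\Prb{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\Reg{\mathcal{R}}
\newcommand\Dir{\mathcal{E}}
\newcommand\Tight{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\newcommand\ph{\hat{p}}
\newcommand\fh{\hat{f}}
\newcommand\Jh{\hat{J}}
\newcommand\qt{\tilde{q}}
\newcommand\AlgName{\textsc{OptVar-CMDP}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

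\title{A Hierarchy of Cancellation-Free Regret Rates in\\ Average-Cost Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong regret of a learner in a constrained Markov decision process (CMDP) does not let an unsafe policy be offset by an overcautious one. In episodic tabular CMDPs, forbidding this \textit{cancellation of errors} leaves the square-root regret rate unchanged. We show that when the process is never reset, it produces an infinite, discrete hierarchy of rates:
\[
T^{2/3},\quad T^{4/7},\quad T^{8/15},\quad \dots,\quad T^{2^m/(2^{m+1}-1)},\quad \dots,\quad \sqrt{T}.
\]
We assign to every feasible communicating CMDP a \textit{depth} $m\in\{1,2,\dots,\infty\}$, computable by linear programming. One algorithm, \AlgName, attains the $m$-th rate up to logarithmic factors on every CMDP of depth $m$. It is not told the depth and needs neither strict feasibility nor the existence of an optimal stationary policy. Conversely, arbitrarily close to any CMDP of finite depth $m$ there are CMDPs of the same depth on which no algorithm does better. Every depth occurs.
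\end{abstract}

\section{Introduction}

In a constrained Markov decision process \citep[CMDP,][]{altman}, an agent minimizes one cost while keeping several others below given thresholds. When the CMDP is unknown, learning is usually measured by a sum of signed errors. This sum can be small even though every policy the agent uses is either unsafe or far from optimal. \citet{efroni} therefore proposed to add up only the positive parts of the errors, which gives the \textit{strong regret}. For episodic CMDPs they obtained a square-root bound by linear programming, and \citet{muller23} obtained one with a Lagrangian method. In episodic problems, then, the \textit{cancellation of errors} is a weakness of particular algorithms. It is not needed for fast learning.

We ask whether this remains true in continuing tasks, where costs are long-run averages and the agent deploys stationary policies. Two informal examples suggest that it does not. Suppose one state is cheap but unsafe, another is safe but expensive, and it is optimal to spend half of the time in each. Attempts to move between them are wasteful and succeed with unknown probabilities. With cancellations, the agent simply spends the first half of its $T$ steps in one state and the rest in the other. A stationary policy that is good \textit{on its own} must instead move back and forth at random, at rates that balance. After $n_0$ wasteful attempts the rates are known to within a relative error of $n_0^{-1/2}$. The total error is about $n_0+T/\sqrt{n_0}$, which is at best $T^{2/3}$.

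Now suppose that moving is not wasteful but consumes a second resource. The resource can be recovered in a third state, and only trips to that state are wasteful. After $n_0$ such trips, the agent can run a policy that moves often, at an error of $n_0^{-1/2}$ per step. Running it for $n_1$ steps calibrates the moves, after which the third state is hardly needed. The total is $n_0+n_1/\sqrt{n_0}+T/\sqrt{n_1}$, which is at best $T^{4/7}$.

We prove that this pattern continues, and that it accounts for all communicating CMDPs. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We define the depth $m$ of a CMDP through a recursion on its set of optimal solutions (\cref{sec:algo}). Every depth occurs, even under strict feasibility.
\item We give an algorithm, \AlgName, whose strong regret is $\tilde O(T^{\gamma_m})$ on every CMDP of depth $m$, where $\gamma_m=2^m/(2^{m+1}-1)$ and $\gamma_\infty=1/2$ (\cref{thm:upper}). The algorithm never computes the depth. The rate follows from a finite-time oracle inequality (\cref{thm:oracle}).
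\item We prove a matching lower bound in every neighborhood of every CMDP of finite depth (\cref{thm:lower}). With a single constraint this gives a dichotomy: the rate is $\tilde O(\sqrt T)$ if an optimal stationary policy exists, and $T^{2/3}$ otherwise.
\end{itemize}

\subsection{Related Work}

Strong regret has mostly been studied in episodic CMDPs. After the work of \citet{efroni} and \citet{muller23}, \citet{muller24} proved a sublinear bound for a primal-dual method, and \citet{stradi} reached the square-root rate by policy optimization. \citet{zhou} reaches it in linear CMDPs without strict feasibility. We take the performance criterion from this line of work, and the use of a pre-training phase before an optimistic phase from \citet{muller23}.

For weakly communicating average-reward CMDPs, the regret bounds we know of concern signed errors \citep{chen,ghosh,yu26a,yu26b}. The strongest is the efficient $\tilde O(\sqrt T)$ algorithm of \citet{yu26b}. These works assume an optimal stationary policy whose long-run costs do not depend on the initial state. Such a policy need not exist, although nearly optimal ones do \citep{ross}. The assumption forces infinite depth, so all finite levels of our hierarchy lie outside it. \citet{wei} give sample complexity bounds for mixtures of policies, in which errors cancel between the members of the mixture.

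Several ingredients have counterparts elsewhere. Alternating between the support of a linear program and its connected components is the classical way to detect cycles of zero vector weight \citep{kmw,kosaraju}, and our depth is a variant of the depth of that recursion. Its effect on the exponent resembles that of the singularity degree on error bounds for semidefinite programs \citep{sturm}. The numbers $\gamma_m$ are the minimax exponents of bandits with $m+1$ batches \citep{perchet,gao}. There they come from a limit on adaptivity, whereas here they come from the instance. Penalizing an optimistic objective by a complexity term goes back to \citet{regal}, and the electrical tools we use are standard \citep{lyons,doyle}. A classification of problems by regret exponent is known for finite partial monitoring, where no exponent lies strictly between $1/2$ and $2/3$ \citep{bartok}.

\section{Background and Problem Formulation}\label{sec:setup}

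\textbf{Notation:} We write $[x]_+=\max\{x,0\}$ and $\one_x$ for an indicator. For a function $h$ on states, $\osc_C h=\max_C h-\min_C h$, and we omit $C$ when it is the whole space. Distances to sets are in the $\ell_1$ norm.

A CMDP $\M$ has $S\ge2$ states $\St$, $A$ actions $\A$, a transition kernel $p$, an objective cost $c$, and $I\ge1$ constraint costs $d_i$ with thresholds $\alpha_i\in[0,1]$. We write $e=(s,a)$ for a state-action pair and $s_e$ for its state. On playing $e$, the agent observes a next state drawn from $p(\cdot|e)$ and random costs in $[0,1]$ with means $c(e)$ and $d_i(e)$, independently of the past. It knows the thresholds, but not $p$, $c$ or the $d_i$. We assume that $\M$ is \textit{communicating}: its diameter $D$, the largest over $x\neq y$ of the least expected time needed to get from $x$ to $y$, is finite.

\textbf{Circulations:} For a nonnegative measure $q$ on pairs, let $|q|$ be its mass, $q(s)=\sum_a q(s,a)$, and $q\one_C$ its restriction to pairs with $s_e\in C$. It induces the stationary policy $\pi^q(a|s)=q(s,a)/q(s)$. Its \textit{imbalance} is
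\[
B_pq:=\sum_e q(e)\big(p(\cdot|e)-\one_{s_e}\big)\in\R^{\St}.
\]
We call $q$ a \textit{circulation} if $B_pq=0$, and write $Q(p)$ for the circulations of mass one. These are the stationary state-action distributions of stationary policies. The benchmark is the linear program
\begin{equation}\label{eq:lp}
J^*:=\min_{q\in Q(p)}\ q\cdot c\qquad\text{s.t.}\qquad q\cdot d_i\le\alpha_i\quad(1\le i\le I),
\end{equation}
which we assume to be feasible. Define the \textit{excess costs} $f_0:=c-J^*$ and $f_i:=d_i-\alpha_i$. By linear programming duality there is a multiplier $\lambda^*\in\R^I_{\ge0}$ with
\begin{equation}\label{eq:dual}
q\cdot f_0+\sum_{i\ge1}\lambda_i^*\,q\cdot f_i\ge0\qquad\text{for every circulation }q.
\end{equation}

\textbf{Problem formulation:} The agent acts for $T$ steps along one trajectory and divides this time into episodes as it likes. At the start of episode $k$ it chooses a stationary policy $\pi_k$ and a length $\ell_k$, with $\sum_k\ell_k=T$. The state is never reset. The error of an episode is the largest expected excess that its policy can accumulate in the allotted time:
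\[
X_i(\pi,\ell):=\max_{s\in\St}\ \max_{0\le\tau\le\ell}\ \E\Big[\sum_{t=1}^{\tau}f_i(s_t,a_t)\ \Big|\ s_1=s,\pi\Big]\ \ge0,\qquad X:=\max_{0\le i\le I}X_i .
\]
The strong regrets are
\begin{align*}
\Reg(T;c)&:=\sum_kX_0(\pi_k,\ell_k),\tag{Objective strong regret}\\
\Reg(T;d)&:=\max_{1\le i\le I}\sum_kX_i(\pi_k,\ell_k).\tag{Constraint strong regret}
\end{align*}
Their sum $\Reg(T)$ satisfies $\frac12\Reg(T)\le\sum_kX(\pi_k,\ell_k)\le I\,\Reg(T)$.

As in the episodic setting, costs may average out while one policy is in force, but not between policies. The maximum over $s$ prevents a policy from counting as safe if it flips a coin once and, on heads, stays in an unsafe region forever. The maximum over $\tau$ covers an interrupted episode. In expectation, the strong regrets dominate the usual signed regret and violation. They also dominate the sums of the positive parts of the long-run errors, because the long-run average of $f_i$ under $\pi$ is at most $X_i(\pi,\ell)/\ell$ from every state.

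If $\M$ is known, a single episode achieves $\Reg(T)\le4SD\sqrt T$ (\cref{app:circ}). Rates above $\sqrt T$ are therefore a cost of learning.

\section{Algorithm and Main Results}\label{sec:algo}

\textbf{The depth of a CMDP:} The \textit{support} $E$ of a convex cone of circulations is the set of pairs on which some member is positive. Join $s_e$ to $x$ whenever $e\in E$ and $p(x|e)>0$. The \textit{components} of $E$ are the connected components of this graph on $\{s_e:e\in E\}$. Some member $q$ of the cone has support exactly $E$, and each component is a recurrent class of $\pi^q$. We call a circulation \textit{connected} if its support has exactly one component.

Let $K_0$ be the cone of all circulations, and let
\[
K_1:=\{q\in K_0: q\cdot f_i\le0\text{ for }0\le i\le I\}
\]
be the cone generated by the solutions of \cref{eq:lp}. Let $\Tight$ be the set of \textit{tight} indices, those $i$ with $q\cdot f_i=0$ for all $q\in K_1$. It always contains $0$. With $E_l$ denoting the support of $K_l$, define for $l\ge1$
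\[
K_{l+1}:=\{q\in K_l:(q\one_C)\cdot f_i=0\text{ for all }i\in\Tight\text{ and all components }C\text{ of }E_l\}.
\]
Each step discards the solutions whose tight costs cancel between different components. This can shrink the support and split a component, so the step has to be repeated.

\begin{definition}
The \emph{depth} of $\M$ is $m:=\sup\{l:K_l\ne\{0\}\}\in\{1,2,\dots,\infty\}$. We set $\gamma_m:=2^m/(2^{m+1}-1)$ and $\gamma_\infty:=1/2$.
\end{definition}

\begin{proposition}\label{prop:depth}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The depth is infinite or at most $S-1$. It can be computed by polynomially many linear programs.
\item Every finite depth $m$ occurs in a strictly feasible CMDP with $S=m+1$, $A=3$ and $I=m$.
\item If some stationary policy is feasible with long-run cost $J^*$ from every initial state, the depth is infinite. If $I=1$ and there is no such policy, the depth is $1$.
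\end{enumerate}
\end{proposition}

\textbf{Charges and their energy:} A policy computed from an estimated model will put slightly wrong weights on the states. To measure how much this matters, define the \textit{charge} $\chi(q,f)\in\R^\St$ by $\chi(q,f)(s):=\sum_aq(s,a)f(s,a)$. For nonnegative weights $p'(x|e)$, define the Dirichlet form and its dual by
\[
\Dir_{q,p'}(h):=\frac12\sum_{e,x}q(e)\,p'(x|e)\big(h(x)-h(s_e)\big)^2,\qquad
\Dir^*_{q,p'}(\omega):=\sup_{h\in\R^\St}\big\{2\,\omega\cdot h-\Dir_{q,p'}(h)\big\}.
\]
The \textit{energy} $\Dir^*$ plays the role of a variance. It is large when opposite charges lie in regions that exchange little flow. It is jointly convex in $(\omega,q)$, being a supremum of linear functions.

\textbf{Estimates:} The algorithm has one parameter $G\ge1$, meant to bound $D$ and $\|\lambda^*\|_1$. Let $n(e)$ be the current number of samples of $e$, and let $\ph,\hat c,\hat d_i$ be the empirical means. Put
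\begin{gather*}
L:=\log\big(8S^2A(I+1)T^2\big),\qquad n_0:=\lceil\sqrt T\rceil,\qquad \kappa:=32S^2G\sqrt{AL/n_0},\\
\beta(e):=3\sqrt{SL/n(e)},\qquad \ph^+(x|e):=\ph(x|e)+2L/n_0 .
\end{gather*}

\textbf{Pre-training phase:} The agent first collects $n_0$ samples of every pair, using \textsc{Ucrl2} \citep{jaksch} to navigate. It then computes, once,
\[
\Jh:=\min\Big\{1,\ \min_{q\in Q(\ph)}\Big(q\cdot\hat c+G\max_{i\ge1}[q\cdot\hat d_i-\alpha_i]_+\Big)\Big\}.
\]
From then on it uses $\fh_0:=\hat c-\Jh$ and $\fh_i:=\hat d_i-\alpha_i$, with up-to-date $\hat c$ and $\hat d_i$.

\textbf{Policy update:} We split each charge into a part $\omega_i$ of bounded energy and a remainder, which is paid for at the rate $\kappa$. With $F_i:=q\cdot\fh_i+\kappa\|\chi(q,\fh_i)-\omega_i\|_1$, the agent solves
\begin{equation}\label{eq:update}
\begin{aligned}
\min_{q,\ \omega_0,\dots,\omega_I,\ V}\quad&F_0+2G\max_{i\ge1}[F_i]_++\sqrt{V/T}-36G^2\,q\cdot\beta\\
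\text{s.t.}\quad&q\in Q(\ph),\qquad\Dir^*_{q,\ph^+}(\omega_i)\le V\quad(0\le i\le I),
\end{aligned}
\end{equation}
where $V$ ranges over the powers of two in $[1,8T]$. For each $V$ this is a convex program of polynomial size. The objective consists of the cost, an exact penalty for the constraints, a penalty on the energy, and an exploration bonus.

Before playing $q$, the agent adds a small amount of a \textit{connector} $q^\circ$. For $x\ne y$, let $w_{x,y}$ be the expected numbers of plays of each pair along a fastest route from $x$ to $y$. The connector of a kernel is $\sum_{x\ne y}w_{x,y}$, normalized to mass one. If $\ph$ is not communicating, the agent acts arbitrarily.

\begin{algorithm}[H]
\caption{\AlgName}
\begin{algorithmic}
\REQUIRE $T$ (number of steps), $G\ge1$, thresholds $\alpha$
\STATE \textit{// Phase 1: Pre-training (each step is its own episode)}
\FOR{each pair $e$}
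\STATE Run \textsc{Ucrl2} with reward $\one_e$ and confidence parameter $1/(SAT)$ until $n(e)\ge n_0$.
\ENDFOR
\STATE Compute $\Jh$.
\STATE \textit{// Phase 2: Optimistic exploration with an energy penalty}
\WHILE{time remains}
\STATE Update the estimates. Compute a solution $q$ of \cref{eq:update} and the connector $q^\circ$ of $\ph$.
\STATE Set $N:=\min_{e:\,q(e)>0}n(e)/q(e)$ and $\qt:=q+(n_0/N)\,q^\circ$.
\STATE Play $\pi^{\qt}$ for $\lceil10N\rceil$ steps, or for the remaining time if that is shorter.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We can now state the classification. Throughout, $C$ in an exponent denotes an absolute constant.

\begin{theorem}[Upper bound]\label{thm:upper}
Run \AlgName{} with $G=\log T$. For every feasible communicating CMDP $\M$, of depth $m\le\infty$, there is a constant $C_\M$ such that for all $T\ge3$,
\[
\E\,\Reg(T)\le C_\M\,T^{\gamma_m}\log^CT .
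\]
\end{theorem}

No lower bound above $\sqrt T$ can hold for one CMDP alone, since an algorithm may have that CMDP built in. The next theorem shows that $\gamma_m$ cannot be improved throughout any neighborhood, even among CMDPs of the same depth.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\M$ have depth $m<\infty$ and mean costs in $(0,1)$, and let $\epsilon>0$. There are $\zeta>0$ and a family $\mathfrak M$ of communicating CMDPs with Bernoulli costs as follows. Its members have the same thresholds, optimal value and depth as $\M$, and their transition probabilities and mean costs are within $\epsilon$ of those of $\M$. For every algorithm,
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sup_{\M'\in\mathfrak M}\E_{\M'}\Reg(T)\ge\zeta T^{\gamma_m}$ for all large $T$, and
\item some fixed $\M'\in\mathfrak M$ has $\E_{\M'}\Reg(T)\ge\zeta T^{\gamma_m}$ for infinitely many $T$.
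\end{enumerate}
\end{theorem}

The condition on the means is only a normalization, since applying $x\mapsto\frac14+\frac x2$ to all costs and thresholds preserves the depth.

\textbf{A finite-time guarantee:} \cref{thm:upper} follows from a bound in which the dependence on the instance is explicit. Define the best tradeoff between error and energy in the true model,
\[
\Phi_T:=\inf\Big\{\sqrt{V/T}+\max_{0\le i\le I}\big[q\cdot f_i+\kappa\|\chi(q,f_i)-\omega_i\|_1\big]_+\Big\},
\]
where the infimum is over $q\in Q(p)$, $V\ge1$ and $\omega_0,\dots,\omega_I$ with $\Dir^*_{q,p}(\omega_i)\le V$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
If $G\ge\max\{D,\|\lambda^*\|_1\}$, then for all $T$, \AlgName{} satisfies
\[
\E\,\Reg(T)\le(SAGL)^C\cdot\min\{T\,\Phi_T,\ T^{2/3}\}.
\]
\end{theorem}

\section{Sketch of the Regret Analysis}\label{sec:sketch}

This section states the main steps. Complete proofs are in \cref{app:upper,app:lower}.

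For the upper bound, let $G$ be as in \cref{thm:oracle} and write $x\lesssim y$ for $x\le(SAGL)^Cy$. We may assume that $T$ exceeds a large fixed power of $SAGL$, since otherwise $\Reg(T)\le2T\lesssim1$. Call an episode of Phase 2 \textit{good} if all estimates computed up to its start satisfy
\begin{equation}\label{eq:good}
|\ph(x|e)-p(x|e)|\le\sqrt{\frac{2p(x|e)L}{n(e)}}+\frac L{n(e)},\qquad|\hat c(e)-c(e)|,\ |\hat d_i(e)-d_i(e)|\le\sqrt{\frac L{n(e)}}
\end{equation}
for all $e,x,i$. Note that $n_0\le N\le T$ in every episode of Phase 2.

\subsection{Optimization Errors}

Optimism bounds the value of \cref{eq:update} from above, and duality bounds its first two terms from below. Together they control each term separately.

\begin{lemma}[Optimization errors]\label{lem:opt}
In a good episode, the solution of \cref{eq:update} satisfies
\[
\max\big\{F_0+\Jh-J^*,\ F_1,\dots,F_I,\ \sqrt{V/T}\big\}\lesssim\Phi_T+N^{-1/2}.
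\]
\end{lemma}

\subsection{Estimation Errors}

Under the true kernel, the policy reweights the states by a factor $u$. We bound $u$ in two norms, one for each part of the charge.

\begin{lemma}[Estimation errors]\label{lem:est}
In a good episode, $\pi^{\qt}$ is irreducible under $p$. Write its stationary distribution as $\mu(e)=u(s_e)\qt(e)/|\qt|$. Then
\[
\|u-1\|_\infty\le\kappa\le\tfrac12\qquad\text{and}\qquad\Dir_{q,\ph^+}(u)\lesssim1/N .
\]
Moreover, $(\osc h)^2\le R\,\Dir_{\mu,p}(h)$ for all $h$, where $R:=32S^2D^2N/n_0\le N$.
\end{lemma}

The reweighting therefore costs about $\sqrt{V/N}$ per step, or $\sqrt{VN}$ per episode. By \cref{lem:opt}, this is $\lesssim\sqrt{TN}\,\Phi_T+\sqrt T\lesssim T\Phi_T$. Thus optimism may select a solution of large energy, but only for a short episode. Each episode doubles some count with probability at least $1/2$, and \cref{thm:oracle} follows.

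\subsection{From the Depth to the Exponent}

Take $q_l\in K_l$ with support $E_l$, and mix these with weights $x_0\le\dots\le x_m=1$. The tight charges of $q_l$ sum to zero on each component of $E_{l-1}$. The layer $x_{l-1}q_{l-1}$ can therefore carry the charges of $x_lq_l$, at energy of order $x_l^2/x_{l-1}$. Only the layer $x_0q_0$ is suboptimal. Solving $x_l^2/x_{l-1}=V$ and $x_0=\sqrt{V/T}$ gives the exponent.

\begin{lemma}\label{lem:phi}
If $\kappa\le1$, then $\Phi_T\le3(S^2D^2/T)^{1/3}$. If $\M$ has depth $m$ and $G=\log T$, then $\Phi_T=O(T^{\gamma_m-1}\log^CT)$ as $T\to\infty$, with a constant depending on $\M$.
\end{lemma}

\subsection{The Lower Bound}\label{sec:lowersketch}

The \textit{level} of a pair $e$ is the largest $l$ with $e\in E_l$. Let $C(e)$ be the component of that $E_l$ which contains $s_e$. We perturb $\M$ so that $e$ jumps directly to $y\in C(e)$ with a small unknown probability $\theta_{e,y}$. The mean costs are adjusted as if the jump had followed a route inside $C(e)$, which preserves the whole sequence of supports $E_l$.

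If a policy's costs cancel between components of $E_l$, its values must be sensitive to the jump probabilities of pairs outside $E_l$. Suppose these pairs have been sampled $n$ times. Each step spent outside $E_{l+1}$ then costs about $n^{-1/2}$, so a regret budget $U$ buys $O(U\sqrt n)$ such steps. The budget buys $O(U)$ steps outside $E_1$, hence $O(U^{3/2})$ outside $E_2$, and so on. Since $E_{m+1}$ is empty, $T=O(U^{2-2^{-m}})$, which is \cref{thm:lower}.

\section{Conclusion}

In continuing tasks, the cancellation of errors cannot always be avoided for free. Its price is set by one integer, the depth, and a single algorithm pays the right price at every finite depth.

Several questions remain. At infinite depth we prove only the upper bound, and do not distinguish rates below $\sqrt T$. We have not optimized the polynomial in \cref{thm:oracle}, and the constants in \cref{thm:upper,thm:lower} depend on the instance. Our algorithm solves convex programs, and it would be useful to obtain the same rates with dynamic programming alone, as \citet{muller23} do in the episodic case. It is also open whether the hierarchy extends to weakly communicating CMDPs.

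\appendix

\section{Background}

\subsection{Two Cited Results}

\textbf{Hoffman's bound} \citep{hoffman}. For every matrix $H$ there is a constant $C_H$ such that $\dist(z,\{x:Hx\le0\})\le C_H\|[Hz]_+\|_1$ for all $z$.

\textbf{Regret of \textsc{Ucrl2}} \citep[Theorem 2]{jaksch}. Consider an MDP with rewards in $[0,1]$, diameter $D$ and optimal average reward $g^*$. For any initial state and $\tau>1$, with probability at least $1-\delta$, \textsc{Ucrl2} with confidence parameter $\delta$ collects a reward of at least $\tau g^*-34DS\sqrt{A\tau\log(\tau/\delta)}$ in $\tau$ steps.

\subsection{Circulations and Dirichlet Forms}\label{app:circ}

Expanding the square shows that every circulation $q$ of a kernel $p'$ satisfies
\begin{equation}\label{eq:dirichlet}
\Dir_{q,p'}(h)=\sum_eq(e)\,h(s_e)\big(h(s_e)-p'(\cdot|e)\cdot h\big).
\end{equation}
The following facts are immediate from the definition of the energy. It is nonincreasing in $q$ and in $p'$. Suppressing $p'$, for $x,x'>0$,
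\begin{equation}\label{eq:energy}
(\omega\cdot h)^2\le\Dir^*_q(\omega)\Dir_q(h),\qquad\Dir^*_{x'q}(x\omega)=\frac{x^2}{x'}\Dir^*_q(\omega),\qquad\Dir^*_{q+q'}(\omega+\omega')\le\Dir^*_q(\omega)+\Dir^*_{q'}(\omega'),
\end{equation}
the first whenever $\Dir_q^*(\omega)<\infty$. For a circulation $q$, the energy is finite if $\omega$ sums to zero on each component of the support of $q$ and vanishes elsewhere, because $\omega$ is then orthogonal to the kernel of $\Dir_q$.

\begin{lemma}\label{lem:route}
Let $p'$ have diameter at most $D'$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every probability measure $q$ on pairs there is $q'\in Q(p')$ with $\|q'-q\|_1\le D'\|B_{p'}q\|_1$ and $q'\ge q/(1+D'\|B_{p'}q\|_1)$.
\item The connector $q^\circ$ of $p'$ lies in $Q(p')$, gives positive mass to every state, and satisfies $(\osc h)^2\le S^2D'^2\,\Dir_{q^\circ,p'}(h)$ for all $h$.
\end{enumerate}
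\end{lemma}

\begin{proof}
The routes satisfy $B_{p'}w_{x,y}=\one_y-\one_x$, $|w_{x,y}|\le D'$ and $w_{x,y}(x)\ge1$.

(a) Let $b=B_{p'}q$, which sums to zero. We may assume $b\neq0$. The measure $w=\frac{2}{\|b\|_1}\sum_{x\ne y}[b(x)]_+[-b(y)]_+w_{x,y}$ has imbalance $-b$ and mass at most $D'\|b\|_1/2$. Take $q'=(q+w)/(1+|w|)$.

(b) The sum of all routes has zero imbalance and mass at most $S^2D'$. By Cauchy--Schwarz, $(h(y)-h(x))^2=(B_{p'}w_{x,y}\cdot h)^2\le2D'\Dir_{w_{x,y},p'}(h)$. Add this for the two routes between a maximizer and a minimizer of $h$, and normalize.
\end{proof}

Applying (a) to the uniform measure shows that $E_0$ contains every pair. Its only component is $\St$.

\begin{lemma}\label{lem:poisson}
Let $\mu\in Q(p)$ give positive mass to every state, and suppose $(\osc h)^2\le R\,\Dir_{\mu,p}(h)$ for all $h$. Then $\pi^\mu$ is irreducible. For every $g\colon\St\times\A\to[0,1]$, every initial state and every bounded stopping time $\tau$,
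\[
\Big|\,\E\sum_{t=1}^\tau\big(g(s_t,a_t)-\mu\cdot g\big)\Big|\le R\,(\mu\cdot g).
\]
In particular, $X_i(\pi^\mu,\ell)\le\ell\,[\mu\cdot f_i]_++R$.
\end{lemma}

\begin{proof}
No state is transient, and the hypothesis makes the transition graph connected. So the transition matrix $P$ of $\pi^\mu$ is irreducible. Let $\bar g(s)=\sum_a\pi^\mu(a|s)g(s,a)$, and let $h$ solve $h-Ph=\bar g-\mu\cdot g$ with $\sum_s\mu(s)h(s)=0$. By \cref{eq:dirichlet},
\[
\Dir_{\mu,p}(h)=\sum_s\mu(s)h(s)\bar g(s)\le(\mu\cdot g)\osc h .
\]
Hence $\osc h\le R\,(\mu\cdot g)$. Now apply optional stopping to the martingale $\sum_{j\le t}(g(s_j,a_j)-\mu\cdot g)+h(s_{t+1})$. For the last claim, take $g=c$ or $g=d_i$.
\end{proof}

If $\M$ is known, let $\mu=(1-\epsilon)q^*+\epsilon q^\circ$, where $q^*$ solves \cref{eq:lp} and $q^\circ$ is the connector of $p$. The two lemmas give $X(\pi^\mu,T)\le\epsilon T+S^2D^2/\epsilon$. Taking $\epsilon=SD/\sqrt T$ proves the bound $4SD\sqrt T$ from \cref{sec:setup}, which is trivial if this $\epsilon$ exceeds $1$.

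\section{Omitted Proof of \cref{prop:depth}}

\textbf{(a)} Suppose each component of $E_l$ contains at most one component of $E_{l+1}$. The equations defining $K_{l+2}$ then already hold on $K_{l+1}$, so the sequence is constant from $K_{l+1}$ on. If $m$ is finite, some component of $E_l$ must therefore split for each $l=0,\dots,m-1$. The tree of components then has at least $m+1$ leaves, and these are disjoint nonempty sets of states. Hence $m\le S-1$. It thus suffices to compute $\Tight$ and $E_1,\dots,E_S$, which takes one linear program per index and one per pair and level.

\textbf{(b)} Take states $0,\dots,m$ on a path, with deterministic actions \textit{stay}, \textit{left} and \textit{right}. A move off the path acts as \textit{stay}. Edge $j$ joins $j-1$ and $j$. Define $g(e)\in\R^m$ in terms of the unit vectors $\one_1,\dots,\one_m$:
\[
g(\text{stay at }0)=\one_1,\qquad g(\text{stay at }j)=-\one_j\quad(j\ge1),\qquad g(\text{cross edge }j)=\begin{cases}\one_{j+1}&j<m,\\0&j=m.\end{cases}
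\]
Let $\alpha_i=\frac12$, $d_i=\frac12+\frac14g_i$ and $c=\frac12-\frac14\sum_ig_i+\frac14\one\{\text{cross edge }m\}$.

Staying equally long at $1,\dots,m$ is strictly feasible for \cref{eq:lp}. Every feasible point has cost at least $\frac12$, and staying equally long at $0$ and $1$ attains this. So $J^*=\frac12$ and $\sum_{i=0}^mf_i=\frac14\one\{\text{cross edge }m\}$. It follows that all indices are tight. The cone $K_1$ consists of the circulations that avoid edge $m$, stay equally long at $0$ and $1$, and, for $j<m$, give crossing edge $j$ the same mass as staying at $j+1$.

We claim that for $1\le l\le m$, the set $E_l$ consists of the stays at $0,\dots,m-l+1$ and the edges $1,\dots,m-l$. This holds for $l=1$. Given it for $l$, the components are $\{0,\dots,m-l\}$ and $\{m-l+1\}$. So $K_{l+1}$ is the part of $K_l$ that does not stay at $m-l+1$. If $l<m$, this also removes edge $m-l$ and nothing else. If $l=m$, it leaves only $0$. The depth is $m$.

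\textbf{(c)} Such a policy exists if and only if $K_1$ contains a connected circulation $q$. For one direction, take the stationary distribution of any recurrent class. For the other, follow $\pi^q$ on the component of $q$ and a fastest route to it elsewhere. By induction, a connected $q\in K_1$ lies within one component of $E_l$ and so belongs to $K_{l+1}$. The depth is then infinite.

Now let $I=1$ and suppose $K_1$ contains no connected circulation. By \cref{eq:dual}, $q\cdot(f_0+\lambda^*f_1)$ is nonnegative on circulations and zero on $K_1$. It is therefore zero on every circulation supported on $E_1$. If index $1$ were not tight, then $\lambda^*=0$, and any nonzero $q\in K_1$ would have a connected piece in $K_1$. So index $1$ is tight.

Fix a component $C$ of $E_1$. The circulations whose support is the part of $E_1$ in $C$ form a convex set, and all are connected. On this set $q\cdot f_1$ cannot vanish, so it has a constant sign. By continuity, it has that sign or is zero on all circulations supported within this part of $E_1$. For $q\in K_2$, the values of $f_1$ on the connected pieces of $q\one_C$ sum to zero. Each is therefore zero, and each piece lies in $K_1$. There can be no such pieces, so $K_2=\{0\}$. \qed

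\section{Omitted Proofs for the Upper Bound}\label{app:upper}

\subsection{Preliminaries}

By the inequalities of Bernstein and Hoeffding and a union bound over sample sizes up to $T$, \cref{eq:good} holds at all times with probability at least $1-1/T$.

Consider a good episode. From \cref{eq:good} and $\sqrt{2pL/n}\le p/2+L/n$ we get, entrywise,
\begin{equation}\label{eq:emp}
p\le2\ph+4L/n\le2\ph^+,\qquad|\ph-p|\le2\sqrt{\ph L/n}+4L/n .
\end{equation}
Also, $\beta(e)$ bounds both $\|\ph(\cdot|e)-p(\cdot|e)\|_1$ and the errors of the cost estimates. Since $q(e)/n(e)\le1/N$, Jensen's inequality gives $q\cdot\beta\lesssim N^{-1/2}$. As $T$ exceeds a large power of $SAGL$, we have
\[
\kappa\le\tfrac12,\qquad\|\beta\|_\infty\le\frac1{4S^2D^2},\qquad n_0\ge32S^2D^2 .
\]
The kernel $\ph$ has diameter at most $2D$. Indeed, the optimal hitting time of a state under $p$ takes values in $[0,D]$. Until the state is hit, it still decreases by at least $1/2$ per step in expectation when the same policy is run under $\ph$.

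For $q\in Q(\ph)$ we have $\|B_pq\|_1\le q\cdot\beta$, so \cref{lem:route}(a) gives a point of $Q(p)$ within distance $G\,q\cdot\beta$ of $q$. Applying \cref{eq:dual} to that point yields
\begin{equation}\label{eq:penalty}
q\cdot\hat c+G\max_{i\ge1}[q\cdot\fh_i]_+\ge J^*-4G^2\,q\cdot\beta .
\end{equation}
Conversely, for $q^*\in Q(p)$, \cref{lem:route}(a) gives $q'\in Q(\ph)$ with
\begin{equation}\label{eq:repair}
q'\ge q^*/2,\qquad\|q'-q^*\|_1\le2G\,q^*\cdot\beta .
\end{equation}
Use \cref{eq:penalty}, and \cref{eq:repair} for a solution of \cref{eq:lp}, at the end of pre-training. This gives $|\Jh-J^*|\lesssim T^{-1/4}$, and hence
\begin{equation}\label{eq:jhat}
\kappa|\Jh-J^*|\lesssim T^{-1/2}\le\Phi_T .
\end{equation}

\subsection{Proof of \cref{lem:phi}}

In the definition of $\Phi_T$ we may use any circulation with $|q|\ge1$. Dividing $q$ and all $\omega_i$ by $|q|$ increases neither the energies nor the bracketed terms.

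For the first claim, let $q=q^*+\epsilon q^\circ$, where $q^*$ solves \cref{eq:lp} and $q^\circ$ is the connector of $p$. Let $\omega_i(s)=\chi(q^*,f_i)(s)-(q^*\cdot f_i)\,q^*(s)$. This vector sums to zero and has $\ell_1$ norm at most $2$, so $\omega_i\cdot h\le\osc h$. By \cref{lem:route}(b), its energy is at most $S^2D^2/\epsilon$. Since $q^*\cdot f_i\le0$ and $\kappa\le1$, each bracket is at most $q^*\cdot f_i+\epsilon+\kappa(|q^*\cdot f_i|+\epsilon)\le2\epsilon$. Take $\epsilon=(S^2D^2/T)^{1/3}$.

For the second claim, fix $q_l\in K_l$ of mass one with support $E_l$. Choose $q_1$ so that $q_1\cdot f_i\le-\sigma$ for all $i\notin\Tight$, for some $\sigma>0$. For $i\in\Tight$ and $l\ge1$, the charge $\chi(q_l,f_i)$ sums to zero on each component of $E_{l-1}$ and vanishes elsewhere. So $\Dir^*_{q_{l-1},p}(\chi(q_l,f_i))$ is a finite constant.

\textit{Finite depth.} Put $V_0=T^{1/(2^{m+1}-1)}$ and $x_l=V_0^{-(2^{m-l}-1)}$ for $0\le l\le m$. Then
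\[
x_m=1,\qquad x_l^2/x_{l-1}=V_0,\qquad x_0=\sqrt{V_0/T}=T^{\gamma_m-1}.
\]
Let $q=\sum_{l=0}^mx_lq_l$. For $i\in\Tight$, take $\omega_i=\sum_{l\ge1}x_l\chi(q_l,f_i)$. By \cref{eq:energy} its energy is $O(V_0)$, and the bracket is at most $2x_0$. For $i\notin\Tight$, take $\omega_i=0$. The bracket is then at most $x_0-\sigma x_1+(m+1)\kappa$. Here $x_1\ge\sqrt{x_0}=T^{(\gamma_m-1)/2}$ with $\gamma_m>1/2$, while $\kappa=O(T^{-1/4}\log^{3/2}T)$. So the bracket is at most $x_0$ for large $T$, and $\Phi_T=O(T^{\gamma_m-1})$.

\textit{Infinite depth.} The supports decrease, so $E_l=E_{l-1}$ for some $l\ge2$. Then $\Dir^*_{q_l,p}(\chi(q_l,f_i))$ is finite for $i\in\Tight$. Let $x=3\kappa/\sigma$, which is at most $1$ for large $T$, and let $q=q_l+xq_1+x^2q_0$. For $i\in\Tight$, the choice $\omega_i=\chi(q_l+xq_1,f_i)$ has energy $O(1)$ and bracket at most $2x^2$. For $i\notin\Tight$, the choice $\omega_i=0$ has bracket at most $x^2-\sigma x+3\kappa=x^2$. Hence $\Phi_T=O(T^{-1/2}+\kappa^2)$. \qed

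\subsection{Proof of \cref{lem:opt}}

Take $(q^*,V^*,\omega^*)$ in the definition of $\Phi_T$ with value at most $2\Phi_T$. By \cref{lem:phi} this value is at most $1$, so $V^*\le T$. Let $q'$ be as in \cref{eq:repair}. Since $q'\ge q^*/2$ and $\ph^+\ge p/2$, we have $\Dir^*_{q',\ph^+}(\omega_i^*)\le4V^*$. So $(q',\omega^*)$ is feasible for \cref{eq:update} with some $V\le8V^*$.

For $i\ge1$,
\[
\|\chi(q',\fh_i)-\chi(q^*,f_i)\|_1\le\|q'-q^*\|_1+q^*\cdot\beta\le6G\,q'\cdot\beta .
\]
The left side also bounds $|q'\cdot\fh_i-q^*\cdot f_i|$. At this feasible point, therefore, $F_i\le2\Phi_T+12G\,q'\cdot\beta$. The same holds for $F_0$ after adding $J^*-\Jh+\kappa|J^*-\Jh|$ to the right side. As $12G(1+2G)\le36G^2$, the bonus absorbs all terms in $q'\cdot\beta$.

Now consider the minimizer, and write $F_+=\max_{i\ge1}[F_i]_+$. The comparison above and \cref{eq:jhat} give
\[
(F_0+\Jh-J^*)+2GF_++\sqrt{V/T}\lesssim\Phi_T+q\cdot\beta\lesssim\Phi_T+N^{-1/2}.
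\]
This bounds the first summand, because the others are nonnegative. Since $F_i\ge q\cdot\fh_i$, \cref{eq:penalty} gives $(F_0+\Jh-J^*)+GF_+\ge-4G^2q\cdot\beta$. Subtracting this bounds $GF_++\sqrt{V/T}$. \qed

\subsection{Proof of \cref{lem:est}}

The measure $\qt$ is a circulation of $\ph$ with $1\le|\qt|\le2$, and it is positive on every state. It satisfies $\qt(e)/n(e)\le2/N$. By \cref{lem:route}(b),
\begin{equation}\label{eq:osc}
\osc h\le2SD\sqrt{N/n_0}\ \sqrt{\Dir_{\qt,\ph}(h)}\qquad\text{for all }h.
\end{equation}
Let $\mu$ be any stationary distribution of $\pi^{\qt}$ under $p$, and define $u$ as in the lemma. The $\qt$-weighted mean of $u$ is $1$, so $\|u-1\|_\infty\le\osc u$. Write $\Dir=\Dir_{\qt,\ph}(u)$. Combining \cref{eq:dirichlet} with $B_p\mu\cdot u=0$ gives
\[
\Dir=\sum_e\qt(e)\,u(s_e)\sum_x\big(p(x|e)-\ph(x|e)\big)\big(u(x)-u(s_e)\big).
\]
By \cref{eq:emp}, Cauchy--Schwarz and $\sum_e\qt(e)/n(e)\le2SA/N$,
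\[
\Dir\le\|u\|_\infty\Big(4S\sqrt{AL/N}\,\sqrt\Dir+\frac{8S^2AL}N\osc u\Big).
\]
Insert \cref{eq:osc} and use $16S^2D\sqrt{AL/n_0}\le\kappa/2\le1$. This yields $\sqrt\Dir\le5S\sqrt{AL/N}\,\|u\|_\infty$. Using \cref{eq:osc} again, $\osc u\le\frac\kappa2\|u\|_\infty\le\frac\kappa2(1+\osc u)$. Hence $\osc u\le\kappa$ and $\Dir\lesssim1/N$. It follows that
\[
\Dir_{q,\ph^+}(u)\le\Dir+SL\kappa^2/n_0\lesssim1/N+1/T\lesssim1/N .
\]
Finally, $\mu\ge\qt/4\ge\frac{n_0}{4N}q^\circ$, and
\[
\Dir_{q^\circ,p}(h)\ge\Dir_{q^\circ,\ph}(h)-\tfrac12\|\beta\|_\infty(\osc h)^2\ge\frac{(\osc h)^2}{8S^2D^2}.
\]
This gives the stated value of $R$. Irreducibility follows from \cref{lem:poisson}. \qed

\subsection{Proof of \cref{thm:oracle,thm:upper}}

\textbf{Pre-training:} The reward $\one_e$ has optimal average at least $1/(D+1)$. By the bound for \textsc{Ucrl2}, with probability at least $1-1/T$ each of the $SA$ runs ends within $\lceil4Dn_0\rceil$ steps. Each step has error at most $1$, so this phase contributes $\lesssim\sqrt T$ in expectation.

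\textbf{One good episode:} For every $i$, \cref{lem:est} and \cref{eq:energy} give
\[
\chi(q,\fh_i)\cdot u=q\cdot\fh_i+\big(\chi(q,\fh_i)-\omega_i\big)\cdot(u-1)+\omega_i\cdot(u-1)\le F_i+\sqrt{V\,\Dir_{q,\ph^+}(u)} .
\]
Replacing $\fh_i$ by $f_i$ increases the left side by at most $2q\cdot\beta$. For $i=0$ there is a further increase of at most $\Jh-J^*+\kappa|\Jh-J^*|$. Also, $|\qt|\,(\mu\cdot f_i)\le\chi(q,f_i)\cdot u+2n_0/N$. By \cref{lem:opt,lem:est} and \cref{eq:jhat},
\[
[\mu\cdot f_i]_+\lesssim\Phi_T+N^{-1/2}+\sqrt{V/N}+\frac{\sqrt T}N\lesssim\sqrt{T/N}\,\Phi_T+\frac{\sqrt T}N .
\]
The episode has length at most $\lceil10N\rceil$, and $R\lesssim\sqrt T$. \cref{lem:poisson} therefore gives $X\lesssim\sqrt{TN}\,\Phi_T+\sqrt T\lesssim T\Phi_T$.

\textbf{The number of episodes:} Consider a good episode of full length $\ell=\lceil10N\rceil$. Let $e$ attain the minimum defining $N$, so that $\mu(e)\ge q(e)/4=n(e)/(4N)$. Let $\tau$ be the smaller of $\ell$ and the time at which $e$ has been played $n(e)$ more times. \cref{lem:poisson} with $g=\one_e$ gives $n(e)\ge\mu(e)(\E\tau-R)$, so $\E\tau\le5N$. By Markov's inequality, the count of $e$ doubles with conditional probability at least $1/2$. There can be at most $SA\log_2T$ doublings. The expected number of good episodes is thus at most $2SA\log_2T+1$.

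Episodes that are not good occur with probability at most $1/T$ and contribute $O(1)$ in expectation. Summing up, $\E\Reg(T)\lesssim T\Phi_T$. With the first part of \cref{lem:phi}, this proves \cref{thm:oracle}.

For fixed $\M$, the choice $G=\log T$ satisfies the hypothesis of \cref{thm:oracle} once $T$ is large. The second part of \cref{lem:phi} then gives \cref{thm:upper}, with smaller $T$ absorbed into $C_\M$. \qed

\section{Omitted Proofs for the Lower Bound}\label{app:lower}

Let $\M$ be as in \cref{thm:lower}. Fix $q_l\in K_l$ with support $E_l$ for $0\le l\le m$, where $q_1\cdot f_i<0$ for all $i\notin\Tight$. Recall the level of a pair $e$ and the set $C(e)$ from \cref{sec:lowersketch}.

\subsection{The Family of Instances}

Let $\mathcal J=\{(e,y):y\in C(e)\}$. If $e$ has level $j$, then $C(e)$ is a recurrent class of $\pi^{q_j}$. Let $w_{e,y}$ be the expected numbers of plays of each pair when this policy is run from $s_e$ until it reaches $y$, with $w_{e,s_e}=0$. Then $w_{e,y}$ is supported on the pairs of $E_j$ in $C(e)$, and $B_pw_{e,y}=\one_y-\one_{s_e}$.

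For a small $r>0$ and $\theta\in\Theta:=(r,2r)^{\mathcal J}$, write $\theta_e=\sum_y\theta_{e,y}$. Define a kernel $p_\theta$ and a linear map $\Gamma_\theta$ on measures by
\[
p_\theta(\cdot|e):=(1-\theta_e)\,p(\cdot|e)+\sum_y\theta_{e,y}\one_y,\qquad\Gamma_\theta\one_e:=(1-\theta_e)\one_e+\sum_y\theta_{e,y}w_{e,y}.
\]
Let $f_i^\theta(e):=(\Gamma_\theta\one_e)\cdot f_i$. The CMDP $\M_\theta$ has kernel $p_\theta$ and independent Bernoulli costs with means $J^*+f_0^\theta$ and $\alpha_i+f_i^\theta$. By construction,
\begin{equation}\label{eq:intertwine}
B_{p_\theta}q=B_p\Gamma_\theta q,\qquad q\cdot f_i^\theta=(\Gamma_\theta q)\cdot f_i\qquad\text{for all }q.
\end{equation}
If $e\in E_l$ lies in the component $C$ of $E_l$, then its level is at least $l$ and $C(e)\subseteq C$. So $\Gamma_\theta$ maps the span of the pairs of $E_l$ in $C$ into itself. In particular,
\begin{equation}\label{eq:commute}
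\Gamma_\theta(q\one_C)=(\Gamma_\theta q)\one_C\qquad\text{for }q\text{ supported on }E_l\text{ and every component }C\text{ of }E_l .
\end{equation}

As $r\to0$, the map $\Gamma_\theta$ tends to the identity. We fix $r$ so small that the following hold for all $\theta\in\Theta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\M_\theta$ is within $\epsilon$ of $\M$, and its mean costs are bounded away from $0$ and $1$.
\item $\theta_e\le1/2$ for all $e$. Hence $\M_\theta$ is communicating, and $\Gamma_\theta q\ge q/2$ for $q\ge0$.
\item $\Gamma_\theta$ is invertible, and $\Gamma_\theta^{-1}q_l$ is positive on $E_l$ and zero elsewhere, for $0\le l\le m$.
\item For a constant $\xi>0$, every policy $\pi$ satisfies $\max_{s,i}\sum_a\pi(a|s)f_i^\theta(s,a)\ge\xi$.
\end{enumerate}
To justify (iv), note that in $\M$ the maximum is positive for every $\pi$. Otherwise a recurrent class of $\pi$ would give a connected circulation in $K_1$, and the depth would be infinite. Now use compactness of the set of policies.

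We take $\mathfrak M=\{\M_\theta:\theta\in\Theta\}$. From here on, constants in $O(\cdot)$ depend only on $\M$ and $r$.

\begin{lemma}\label{lem:family}
Every $\M_\theta$ has optimal value $J^*$ and depth $m$.
\end{lemma}

\begin{proof}
By \cref{eq:intertwine}, $\Gamma_\theta$ maps feasible circulations of $\M_\theta$ to feasible circulations of $\M$, up to scale. All of them therefore have $q\cdot f_0^\theta\ge0$, and $\Gamma_\theta^{-1}q_1$ attains equality. So the optimal value is $J^*$, and the first cone of $\M_\theta$ is $\{q\ge0:\Gamma_\theta q\in K_1\}$. The point $\Gamma_\theta^{-1}q_1$ shows that the tight set is still $\Tight$.

Suppose the $l$-th cone of $\M_\theta$ is $\{q\ge0:\Gamma_\theta q\in K_l\}$, where $l\le m$. By (ii) and (iii), its support is $E_l$. The components are unchanged, since the old transitions remain and the new ones stay inside components. By \cref{eq:intertwine,eq:commute}, the next cone is $\{q\ge0:\Gamma_\theta q\in K_{l+1}\}$. Thus the $m$-th cone is nonzero, and the next one is $\{0\}$.
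\end{proof}

\subsection{One Episode}

Fix a policy $\pi$, a length $\ell$ and an initial state $s_1$. Let $X(\theta)$ denote the error $X(\pi,\ell)$ in $\M_\theta$. By (iv), $X(\theta)\ge\xi$. With $\rho=1-\frac1{2\ell}$, define the discounted occupancy and values in $\M_\theta$,
\[
z(e):=\sum_{t\ge1}\rho^{t-1}\Prb\big((s_t,a_t)=e\big),\qquad v_i(s):=\E\Big[\sum_{t\ge1}\rho^{t-1}f_i^\theta(s_t,a_t)\ \Big|\ \text{start at }s\Big],
\]
and let $\Delta_l:=\dist(\Gamma_\theta z,K_l)$. We have $|z|=2\ell$. By (ii),
\begin{equation}\label{eq:mass}
\sum_{e\notin E_l}z(e)\le2\Delta_l,\qquad\Delta_{m+1}=|\Gamma_\theta z|\ge\ell .
\end{equation}
Since $\rho^{t-1}\ge1/2$ for $t\le\ell$, the expected number of plays outside $E_l$ during the episode is at most $4\Delta_l$.

\begin{lemma}\label{lem:recursion}
We have $\Delta_1=O(X(\theta))$. Let $1\le l\le m$, and let $\eta\in(0,1)$ be such that $\theta+\eta\one_{(e,y)}\in\Theta$ for all $(e,y)\in\mathcal J$. Then
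\[
\Delta_{l+1}=O\Big(\Delta_l+\frac1\eta X(\theta)+\frac1\eta\sum_{(e,y)\in\mathcal J,\ e\notin E_l}X\big(\theta+\eta\one_{(e,y)}\big)\Big).
\]
\end{lemma}

\begin{proof}
\textit{Step 1: Tight values are small.} By the Markov property, the expected sum of $f_i^\theta$ over $\tau$ steps is at most $\lceil\tau/\ell\rceil X(\theta)$ from any state. The value $v_i$ averages these sums over a geometric $\tau$ of mean $2\ell$, so $v_i\le3X(\theta)$. The occupancy satisfies
\begin{equation}\label{eq:flow}
z(x)=\one_{s_1}(x)+\rho\sum_ez(e)\,p_\theta(x|e),
\end{equation}
which gives $\|B_{p_\theta}z\|_1\le2/\rho\le4$. By \cref{eq:intertwine}, $\Gamma_\theta z$ violates the constraints defining $K_1$ by $O(1+X(\theta))=O(X(\theta))$. Hoffman's bound gives $\Delta_1=O(X(\theta))$. For $i\in\Tight$, the functional $f_i$ vanishes on $K_1$, so $|v_i(s_1)|=|(\Gamma_\theta z)\cdot f_i|\le\Delta_1$. This argument applies to every initial state, so
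\begin{equation}\label{eq:vsmall}
\|v_i\|_\infty=O(X(\theta))\qquad(i\in\Tight).
\end{equation}

\textit{Step 2: The charge of a component is carried by pairs outside $E_l$.} Fix $i\in\Tight$, a component $C$ of $E_l$ and a state $x_C\in C$. The Bellman equation for $v_i$ and \cref{eq:flow} give
\[
(z\one_C)\cdot f_i^\theta=\one_C(s_1)v_i(s_1)+\rho\sum_{e,x}z(e)\,p_\theta(x|e)\big(\one_C(x)-\one_C(s_e)\big)v_i(x).
\]
With $1$ in place of $v_i(x)$, the last term would equal $(1-\rho)|z\one_C|-\one_C(s_1)\in[-1,1]$. So we may replace $v_i(x)$ by $v_i(x)-v_i(x_C)$ at a cost of at most $\|v_i\|_\infty$.

A summand is nonzero only if the transition enters or leaves $C$, which requires $e\notin E_l$. In that case $C(e)$ is a component of a lower level and contains both $s_e$ and $x$. It meets $C$, and so contains $C$. Therefore
\begin{equation}\label{eq:charge}
|(z\one_C)\cdot f_i^\theta|\le2\|v_i\|_\infty+\sum_{e\notin E_l}z(e)\osc_{C(e)}v_i .
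\end{equation}

\textit{Step 3: Large oscillations make the values sensitive.} Let $\theta'=\theta+\eta\one_{(e,y)}$, with occupancy $z'$ and values $v_i'$. The two models differ only at $e$. Subtracting their Bellman equations gives
\[
v_i'(s_1)-v_i(s_1)=\eta\,z'(e)\Big(w_{e,y}\cdot f_i-f_i(e)+\rho\big(v_i(y)-p(\cdot|e)\cdot v_i\big)\Big).
\]
We claim that $z'(e)\ge z(e)/2$. Let $\varphi(x)$ be the expectation of $\rho^\tau$, where $\tau\ge0$ is the time to reach $s_e$ from $x$. It is the same in both models. With $P$ the transition matrix of $\pi$,
\[
z(s_e)=\frac{\varphi(s_1)}{\sum_xP(s_e,x)\,(1-\rho\varphi(x))}.
\]
Since $p_{\theta'}\le2p_\theta$ entrywise, the denominator at most doubles, which proves the claim.

Apply \cref{eq:vsmall} at both $\theta$ and $\theta'$. For $i\in\Tight$ we obtain
\[
z(e)\,\big|v_i(y)-p(\cdot|e)\cdot v_i\big|=O\Big(z(e)+\frac{X(\theta)+X(\theta')}\eta\Big).
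\]
Twice the maximum of the left side over $y\in C(e)$ bounds $z(e)\osc_{C(e)}v_i$. By \cref{eq:mass,eq:vsmall,eq:charge}, $|(z\one_C)\cdot f_i^\theta|$ therefore satisfies the bound claimed for $\Delta_{l+1}$.

\textit{Step 4: Conclusion.} By \cref{eq:intertwine,eq:commute,eq:mass}, $((\Gamma_\theta z)\one_C)\cdot f_i$ differs from $(z\one_C)\cdot f_i^\theta$ by $O(\Delta_l)$. This bounds the violation of the new equations defining $K_{l+1}$. The constraints defining $K_l$ are violated by $O(\Delta_l)$. Hoffman's bound for $K_{l+1}$ completes the proof.
\end{proof}

\subsection{Proof of \cref{thm:lower}}

Fix an algorithm. For a realized sequence of episodes, let $Y(\theta)=\sum_kX_k(\theta)$ be their total error when evaluated in $\M_\theta$. Write $\Prb_\theta$ and $\E_\theta$ for a run in $\M_\theta$.

\textbf{Claim:} There is a constant $C_*$ with the following property. Let $\Theta'\subseteq\Theta$ be nonempty and open, and let $U$ exceed a threshold depending on $\Theta'$. If $\E_\theta Y(\theta)\le U$ for all $\theta\in\Theta'$, then $T\le C_*U^{2-2^{-m}}$.

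To prove it, fix $\theta\in\Theta'$. Let $Z_l$ be the sum of $\Delta_l$ over all episodes, each evaluated in $\M_\theta$ from its actual initial state. Put $\delta=1/(m+2)$. We show by induction that there are constants $C_l\ge1$ with
\begin{equation}\label{eq:induction}
\Prb_\theta(Z_l>b_l)\le l\delta,\qquad b_l:=C_lU^{2-2^{1-l}},\qquad1\le l\le m+1 .
\end{equation}
For $l=1$, this follows from \cref{lem:recursion} and Markov's inequality. Assume it for some $l\le m$.

Let $N_l$ be the number of plays outside $E_l$. The value of $\Delta_l$ is determined at the start of an episode. Among the episodes for which the running sum of $\Delta_l$, including the current term, is at most $b_l$, the expected number of such plays is thus at most $4b_l$. With $n=\lceil8b_l/\delta\rceil$, Markov's inequality gives
\[
\Prb_\theta(N_l>n,\ Z_l\le b_l)\le\delta/2 .
\]

Let $\eta=\eta_0/\sqrt n$ for a small constant $\eta_0$. If $U$ is large, all points $\theta'=\theta+\eta\one_{(e,y)}$ lie in $\Theta'$. Consider one with $e\notin E_l$. The laws of an observation at $e$ in $\M_\theta$ and $\M_{\theta'}$ have the same support. Their probabilities on it are bounded below and differ by $O(\eta)$, so their KL divergence is $O(\eta^2)$. By Pinsker's inequality, the first $n$ observations at $e$ can be coupled to agree with probability $1-O(\eta_0)$. Use the same observations at all other pairs and the same internal randomness. If the coupling succeeds and $N_l\le n$ in $\M_\theta$, the two runs coincide. Hence, for any $C'>0$,
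\[
\Prb_\theta\big(N_l\le n,\ Y(\theta')>C'U\big)\le\Prb_{\theta'}\big(Y(\theta')>C'U\big)+O(\eta_0)\le1/C'+O(\eta_0).
\]
Also $\Prb_\theta(Y(\theta)>C'U)\le1/C'$. Choose the constants $C'$ and $\eta_0$ so that these at most $|\mathcal J|+1$ probabilities sum to at most $\delta/2$.

Outside an event of probability $(l+1)\delta$, summing \cref{lem:recursion} over the episodes now gives
\[
Z_{l+1}=O\big(b_l+U\sqrt n\big)=O\big(U^{2-2^{-l}}\big).
\]
This proves \cref{eq:induction}. By \cref{eq:mass}, $Z_{m+1}\ge T$ always, and $(m+1)\delta<1$. So $T\le b_{m+1}$, which is the claim. None of the constants depend on $\Theta'$, $\theta$, $T$ or the algorithm.

\textbf{Conclusion:} We have $1/\gamma_m=2-2^{-m}$. Choose $\zeta'>0$ with $C_*(\zeta')^{1/\gamma_m}<1$, and apply the claim with $U=\zeta'T^{\gamma_m}$. For every nonempty open $\Theta'\subseteq\Theta$ and all large $T$, some $\theta\in\Theta'$ must have $\E_\theta Y(\theta)>\zeta'T^{\gamma_m}$. Since $Y(\theta)\le I\,\Reg(T)$ in $\M_\theta$, this proves (a) with $\zeta=\zeta'/I$.

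For (b), note that $\theta\mapsto\E_\theta Y(\theta)$ is continuous for each $T$. Given the internal randomness, it is a finite sum of continuous functions, bounded by $T$, so dominated convergence applies. Each set
\[
\{\theta\in\Theta:\E_\theta Y(\theta)\le\zeta'T^{\gamma_m}\text{ for all }T\ge T_0\},\qquad T_0=1,2,\dots,
\]
is therefore closed in $\Theta$. We have just shown that it has empty interior. By Baire's theorem, some $\theta\in\Theta$ lies in none of these sets, and $\M_\theta$ satisfies (b). The remaining properties of $\mathfrak M$ are (i), (ii) and \cref{lem:family}. \qed

\end{document}
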